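\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{rem}{\textbf{Remark}}
\newtheorem{ex}{\textbf{Example}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\var}{var}

\title{A Scalar Proof of the MSE Lower-Bound for \\ Joint Source-Channel Coded Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower-bound of Shirazinia, Chatterjee and Skoglund on the end-to-end mean square error (MSE) of a system that quantizes noisy compressed sensing (CS) measurements and sends them over a noisy channel. The bound was stated asymptotically, and was derived from rate-distortion theory, source-channel separation and eigenvalue estimates. We prove it in a few lines, with the same constants, from the posterior variance of one Gaussian scalar. The point is that the measurement noise alone produces more error, at high rate, than both terms of the bound together. The proof gives an explicit rate above which the inequality holds exactly, in every dimension. A refinement makes this threshold, counted per non-zero coefficient, depend only on the noise variance. We also show that the high-rate condition cannot be dropped.
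\end{abstract}

\section{Introduction} \label{sec:intro}

In compressed sensing (CS), a sparse vector $\bX$ is observed through a small number of noisy linear measurements. If the sensor is remote, these measurements must also be \textit{quantized} and \textit{transmitted}, and the receiver forms an estimate $\widehat{\bX}$ from the channel output. The main theoretical result of Shirazinia, Chatterjee and Skoglund \cite[Proposition 1]{SCS} is an asymptotic lower-bound on the mean square error (MSE) of any such system. It is the sum of a noise floor and a term that decays exponentially in the quantization rate. \textit{Our objective is to prove this bound by an elementary argument, and to specify the rates at which it holds.}

\subsection{Background}

Related lower-bounds fall into three groups.

\begin{enumerate}
\item The first group supplies the support set through an oracle. The proof in \cite{SCS} does so, and then splits the MSE into an estimation part and a transmission part. The former is treated by a trace inequality and the Gershgorin theorem. The latter is treated by the rate-distortion theory of sparse sources \cite{WV}, a high-rate quantization formula \cite{YTG}, the separation theorem and a determinant estimate. Other oracle bounds appear in \cite{SCS2,CRM}, and Leinonen \textit{et al.} \cite{LCJK} derive the rate-distortion function when both terminals know the support.

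\item The second group studies large random sensing matrices. For example, Kipnis \textit{et al.} \cite{KREG} characterize the distortion under optimal quantization, assuming replica symmetry.

\item The third group concerns unquantized measurements and arbitrary matrices. Cand\`es and Davenport \cite{CD} bound the minimax error. Arias-Castro, Cand\`es and Davenport \cite{ACD} bound a Bayes risk one coordinate at a time, in the manner of Assouad's lemma.
\end{enumerate}

We know of no derivation of the bound of \cite{SCS} other than the original one. Our argument reveals all coefficients except one to the receiver, which is the classical single-user bound of multiuser detection \cite{Verdu}. The noise floor that it yields is not new, and can also be read off from the trace inequality in \cite[Appendix]{SCS}. What we add is the observation that this floor already implies the entire result.

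\subsection{Contributions}

The contributions of this paper are
\begin{itemize}
\item Proving the bound of \cite{SCS} above an explicit rate, without information theory, quantization theory or eigenvalues (Proposition~\ref{prop:main}).
\item Giving a second threshold that involves neither the dimensions nor the sensing matrix (Proposition~\ref{prop:free}). This is a supplement, and the first proof does not use it.
\item Showing that the bound can fail, in arbitrarily large dimension, without a high-rate condition (Remark~\ref{rem:necessary}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:pre} fixes the measurement model. Section~\ref{sec:main} states and proves the bound, and then examines its range of validity. Section~\ref{sec:conclusion} concludes, and the Appendix proves the supplementary threshold.

\subsection{Notations}

Vectors and matrices are set in boldface. We write $\bPhi_n$ for column $n$ of $\bPhi$, and $\bX_{\setminus n}$ for $\bX$ with entry $n$ deleted. The symbols $\E[\cdot]$, $\var[\cdot]$ and $\Gamma(\cdot)$ stand for expectation, variance and the Gamma function, and $1\{\cdot\}$ is the indicator of an event.

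\section{Preliminaries of CS} \label{sec:pre}

Let $1 \leq K \leq M < N$. A source $\bX \in \mathbb{R}^N$ is measured as
\begin{equation} \label{eq:model}
\bY = \bPhi \bX + \bW \in \mathbb{R}^M ,
\end{equation}
where we assume the following.
\begin{enumerate}[i.]
\item The support set $\cS$ of $\bX$ is uniform over the $K$-element subsets of $\{1,\ldots,N\}$.
\item Given $\cS$, the coefficients $X_n$, $n \in \cS$, are i.i.d. $\mathcal{N}(0,1)$.
\item The noise $\bW \sim \mathcal{N}(\mathbf{0},\sigma_w^2 \mathbf{I}_M)$ is independent of $\bX$, and $\sigma_w^2 > 0$.
\item The matrix $\bPhi$ is fixed and has unit-norm columns.
\end{enumerate}
This is the model of \cite{SCS}. Assumption iv is implicit in the statement there, but is used in its Gershgorin step and in its experiments; see also Remark~\ref{rem:norm}. The mutual coherence is $\mu \triangleq \max_{m \neq n} |\bPhi_m^\top \bPhi_n|$. It is positive, since $N > M$ unit vectors in $\mathbb{R}^M$ cannot be pairwise orthogonal.

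We need one Gaussian computation. Put
\[
v \triangleq \frac{\sigma_w^2}{1+\sigma_w^2},
\]
and let $\bZ = \bPhi_n G + \bW$, where $G \sim \mathcal{N}(0,1)$ is independent of $\bW$. Given $\bZ = \bz$, the density of $G$ is proportional to $\exp(-g^2/2 - \|\bz - \bPhi_n g\|_2^2/(2\sigma_w^2))$. Completing the square gives
\begin{equation} \label{eq:scalar}
G \,|\, \{\bZ = \bz\} \sim \mathcal{N}\big( (1-v)\bPhi_n^\top \bz , \, v \big).
\end{equation}

\section{Lower-Bound for Joint Source-Channel \\ Coded CS} \label{sec:main}

We describe the system in Section~\ref{subsec:system} and prove the bound in Section~\ref{subsec:analysis}. Section~\ref{subsec:insights} discusses the condition on the rate.

\subsection{System Description and Performance Criterion} \label{subsec:system}

An encoder maps $\bY$ to an index of $R$ bits. The index passes through a discrete memoryless channel of capacity $C > 0$ bits per channel use, and a decoder maps the output to $\widehat{\bX} \in \mathbb{R}^N$. Thus $\bX \rightarrow \bY \rightarrow \widehat{\bX}$ is a Markov chain. The criterion is the end-to-end MSE
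\[
D \triangleq \E[\|\bX - \widehat{\bX}\|_2^2].
\]
Define
\[
L \triangleq \log_2 \binom{N}{K}, \qquad \rho \triangleq \frac{C(R-L)}{K},
\]
so that $\rho$ is an effective rate per non-zero coefficient. The constants of \cite{SCS} are
\begin{align*}
c_1 &\triangleq \frac{\sigma_w^2}{1+\sigma_w^2+(K+1)\mu}, \\
c_2 &\triangleq 2 \left( \frac{K}{2}\,\Gamma\!\left(\frac{K}{2}\right) \right)^{\frac{2}{K}} \left( \frac{K+2}{K} \right)^{\frac{K}{2}} .
\end{align*}

\subsection{Analysis of MSE} \label{subsec:analysis}

In \cite[Proposition 1]{SCS}, inequality \eqref{eq:bound} below is asserted asymptotically in rate and dimension. We prove it in an explicit form.

\begin{proposition} \label{prop:main}
Under assumptions i--iv, every encoder-decoder pair satisfies
\begin{equation} \label{eq:bound}
D \geq K c_1 + c_1 c_2 \, 2^{-2C\left(\frac{R - \log_2 \binom{N}{K}}{K}\right)}
\end{equation}
for all sufficiently large $R$. Specifically, it is enough that
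\begin{equation} \label{eq:cond}
2^{2\rho} \geq \frac{c_2 (1+\sigma_w^2)}{K(K+1)\mu}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\cS$ and $\bX_{\setminus n}$ are known, and that $n \in \cS$. Then $X_n$ is still standard Gaussian and independent of $\bW$, and observing $\bY$ amounts to observing $\bPhi_n X_n + \bW$. By \eqref{eq:scalar}, the posterior variance of $X_n$ is $v$. Hence
\begin{equation} \label{eq:chain}
\begin{aligned}
D &\stackrel{(a)}{\geq} \sum_{n=1}^N \E\big[ \var[X_n \,|\, \bY, \cS, \bX_{\setminus n}] \big] \\
&= \sum_{n=1}^N v \Pr\{n \in \cS\} = Kv \\
&\stackrel{(b)}{=} K c_1 + c_1 \frac{K(K+1)\mu}{1+\sigma_w^2} \\
&\stackrel{(c)}{\geq} K c_1 + c_1 c_2 \, 2^{-2\rho},
\end{aligned}
\end{equation}
where $(a)$ holds because $\widehat{\bX}$ depends on the source only through $\bY$, and side information cannot increase the minimum MSE. Step $(b)$ is the identity $v/c_1 = 1 + (K+1)\mu/(1+\sigma_w^2)$, and $(c)$ is \eqref{eq:cond}.
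\end{proof}

\begin{rem} \label{rem:meaning}
In \cite{SCS}, the second term of \eqref{eq:bound} is interpreted as the cost of quantized transmission. By \eqref{eq:chain}, an error of that size is incurred even if $\bY$ reaches the decoder exactly. This is why no coding theorem is needed. We thereby also avoid a faulty step in \cite[Appendix]{SCS}, where the covariance of the oracle's estimation error is used as the covariance of its estimate. (On the support, these two matrices sum to $\mathbf{I}_K$.) The bound for $\sigma_w^2 = 0$ in \cite[eq. (14)]{SCS} is a separate statement, which we do not treat.
\end{rem}

\begin{ex}
In \cite[Section VI]{SCS}, the bound \eqref{eq:bound} is plotted for $N = 32$, $M = 20$, $K = 3$, $\sigma_w^2 = 0.005$, $\mu = 0.5755$ and $C = 1$. Here $c_2 \approx 5.203$ and $L \approx 12.28$, and the right-hand side of \eqref{eq:cond} is about $0.757$. Proposition~\ref{prop:main} therefore applies to every $R \geq 12$. This includes all rates that suffice to describe the support set.
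\end{ex}

\subsection{Insights Through Analyzing the Rate Condition} \label{subsec:insights}

To let the dimensions grow together with the rate, we use
\begin{equation} \label{eq:elementary}
\mu \geq 1/M, \qquad c_2 \leq e(K+1).
\end{equation}
The first inequality is a weak form of the Welch bound \cite{Welch}. To check it, take a non-trivial linear relation among $M+1$ columns, scaled so that a coefficient of largest magnitude equals one. Its inner product with the corresponding column gives $1 \leq M\mu$. For the second, the Cauchy-Schwarz and arithmetic-geometric mean inequalities give $\Gamma(1+\frac{K}{2})^2 \leq K! \leq (\frac{K+1}{2})^K$, while $(1+2/K)^{K/2} \leq e$.

\begin{rem} \label{rem:joint}
By \eqref{eq:elementary}, the right-hand side of \eqref{eq:cond} is at most $e(1+\sigma_w^2)M/K$. Since $(M/K)^K \leq \binom{N}{K}$, the bound \eqref{eq:bound} holds for every sensing matrix once
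\begin{equation} \label{eq:rate}
R \geq L + \frac{L + K \log_2\big(e(1+\sigma_w^2)\big)}{2C}.
\end{equation}
If $K \leq N/2$, then $K \leq L$, so it suffices that $R/L$ exceed a constant depending only on $C$ and $\sigma_w^2$. For such sources, Proposition~\ref{prop:main} thus covers the regime $R \gg L$ invoked in \cite[Appendix]{SCS}, uniformly in $N$, $M$, $K$ and $\bPhi$. If $K > N/2$, then $2^{2\rho} \geq 2e(1+\sigma_w^2)$ suffices.
\end{rem}

One may go further and let $\rho$ tend to infinity arbitrarily slowly compared with the dimensions. This case is settled by leaving one element of the support hidden from the receiver.

\begin{proposition} \label{prop:free}
Let $\delta \triangleq \sqrt{v}\,(1-v)$. Under assumptions i--iv, every encoder-decoder pair satisfies, at every rate,
\begin{equation} \label{eq:floor}
D \geq Kv \left( 1 + \Big(1 - \frac{K}{N}\Big)\delta \right) \geq K c_1 (1+\delta).
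\end{equation}
Consequently, \eqref{eq:bound} holds whenever $2^{2\rho} \geq 2e/\delta$.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

For a given noise variance, \eqref{eq:bound} therefore holds eventually along \textit{every} sequence of systems with $\rho \rightarrow \infty$, however the dimensions, the matrix and the channel vary. The next two remarks show that our conditions on the rate and on the columns are needed.

\begin{rem} \label{rem:necessary}
The decoder $\widehat{\bX} = \mathbf{0}$ attains $D = K$. Hence \eqref{eq:bound} can hold for all encoder-decoder pairs only if its right-hand side is at most $K$, that is, only if
\begin{equation} \label{eq:necessary}
2^{2\rho} \geq \frac{c_2 \sigma_w^2}{K\big(1+(K+1)\mu\big)}.
\end{equation}
When $\sigma_w^2 \geq 1$ and $(K+1)\mu \geq 1$, the thresholds on $\rho$ in \eqref{eq:cond} and \eqref{eq:necessary} are within one bit of each other.

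Large dimension does not remove this restriction. Let $N = M+1$, and let the columns be the vertices of a regular simplex, so that $\mu = 1/M$ and $(K+1)\mu \leq 2$. From $\Gamma(1+x) \geq \int_x^\infty t^x e^{-t} dt \geq (x/e)^x$ we get $c_2 \geq K/e$. Thus \eqref{eq:necessary} fails for all $K \leq M$ as soon as $\sigma_w^2 > 3e \, 2^{2\rho}$. A version of \eqref{eq:bound} with $\rho$ fixed and only the dimensions growing is therefore false in general.
\end{rem}

\begin{rem} \label{rem:norm}
Suppose that $M \geq 2K$ and that any $2K$ columns of $\bPhi$ are linearly independent. Replacing $\bPhi$ by $\lambda \bPhi$ changes neither the normalized coherence used in \cite{SCS} nor the right-hand side of \eqref{eq:bound}. However, least squares over $K$-sparse vectors then has MSE $\mathcal{O}(\lambda^{-2})$. For large $\lambda$, sending a finely quantized version of this estimate over a noiseless channel gives $D < Kc_1$. So the columns must be normalized.
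\end{rem}

\section{Conclusion} \label{sec:conclusion}

We have derived the end-to-end MSE bound of \cite{SCS} from a single scalar fact: each non-zero coefficient keeps posterior variance $\sigma_w^2/(1+\sigma_w^2)$ even when all the others are known. The argument keeps the original constants, and replaces the asymptotic qualification by an explicit condition on the rate. It also shows that, under this condition, the bound is a consequence of the measurement noise alone.

\appendix[Proof of Proposition~\ref{prop:free}]

Put $p \triangleq K/N$ and fix $n$. We generate the support in two steps. First, draw $\cT$ uniformly among the $(K-1)$-element sets that omit $n$. Then, set $U = n$ with probability $p$, and otherwise draw $U$ uniformly from the $N-K$ indexes outside $\cT \cup \{n\}$. The set $\cS = \cT \cup \{U\}$ contains $n$ with probability $p$, and its law is symmetric in the other indexes, so it is uniform. Attach independent standard Gaussian coefficients to $\cS$, and call the one at position $U$ by the name $G$.

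Now condition on $\cT$ and its coefficients. Then $X_n = G \cdot 1\{U = n\}$, and observing $\bY$ amounts to observing
\[
\bZ \triangleq \bY - \sum_{i \in \cT} \bPhi_i X_i = \bPhi_U G + \bW .
\]
The minimum-MSE estimator of $X_n$ from $\bY$ alone becomes a function $h(\bZ)$, where $h$ does not depend on $U$. Let $f$ be the density of $\bW$. Given $U = m$, the vector $\bZ$ is centered Gaussian, with variance $1+\sigma_w^2$ along $\bPhi_m$ and $\sigma_w^2$ in the orthogonal directions. Its density is therefore
\begin{equation} \label{eq:density}
\sqrt{v}\, \exp\!\left( \frac{(\bPhi_m^\top \bz)^2}{2\sigma_w^2(1+\sigma_w^2)} \right) f(\bz) \geq \sqrt{v}\, f(\bz).
\end{equation}
With $a(\bz) \triangleq (1-v)\bPhi_n^\top \bz$, the conditional error satisfies
\begin{equation} \label{eq:coordinate}
\begin{aligned}
&\E[(X_n - h(\bZ))^2] \\
&\stackrel{(a)}{=} pv + p\, \E[(h(\bZ) - a(\bZ))^2 \,|\, U = n] \\
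&\qquad\quad + (1-p)\, \E[h(\bZ)^2 \,|\, U \neq n] \\
&\stackrel{(b)}{\geq} pv + \sqrt{v} \int \big( p(h-a)^2 + (1-p)h^2 \big) f \, d\bz \\
&\stackrel{(c)}{\geq} pv + \sqrt{v}\, p(1-p) \int a^2 f \, d\bz \\
&\stackrel{(d)}{=} pv \big( 1 + (1-p)\delta \big),
\end{aligned}
\end{equation}
where $(a)$ uses \eqref{eq:scalar} and $(b)$ uses \eqref{eq:density}. Step $(c)$ follows from the identity
\[
p(h-a)^2 + (1-p)h^2 = (h-pa)^2 + p(1-p)a^2 ,
\]
and $(d)$ from $\int a^2 f \, d\bz = (1-v)^2 \sigma_w^2 = v(1-v)$. Averaging \eqref{eq:coordinate} over the conditioning and summing over $n$ bounds the minimum MSE of $\bX$ given $\bY$, and hence $D$. This is the first inequality in \eqref{eq:floor}.

Next, \eqref{eq:elementary} gives $(K+1)\mu \geq p$, so that
\[
v = c_1 \big( 1 + (K+1)\mu(1-v) \big) \geq c_1 (1 + p\delta).
\]
Since $(1+p\delta)(1+(1-p)\delta) \geq 1+\delta$, the second inequality in \eqref{eq:floor} follows. Finally, $c_2 \leq 2eK$ by \eqref{eq:elementary}. If $2^{2\rho} \geq 2e/\delta$, then $c_2 2^{-2\rho} \leq K\delta$, and \eqref{eq:floor} implies \eqref{eq:bound}. \hfill $\square$

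\end{document}
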